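\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathcal C}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Interlacing properties of $\beta$-ensembles\\ with an arbitrary potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $\beta$-ensembles on the real line, for every $\beta>0$ and an arbitrary weight, with or without a hard edge. Two ensembles with the same weight and any two sizes can be coupled so that a level of the larger lies between any two levels of the smaller. We then prove the corresponding statement for infinite spectra which have the same finite density at both ends and for which $\sum 1/x_k$ has a principal value: any two extremal Gibbs states of one weight can be coupled so that one interlaces the other. No translation invariance, convexity or smoothness is assumed. This is a counterpart, for all $\beta$, of the ordering theorem of de Branges. It follows that if the mean level counts of two such states differ by a bounded amount, so do the square roots of their number variances.
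\end{abstract}

\section{Introduction}

Invariant ensembles with a weakly confining potential, $V(x)\sim\log^2|x|$, were proposed as models of critical statistics \cite{MCIN,KM}. Their potential survives in the limit of infinite size. The limit is not translation invariant, and it is sensitive to what happens far away. On the whole line the levels near $x$ are correlated with those near $-x$, and the number variance on $[0,s]$ is linear in the mean count \cite{CK}. Garc\'{\i}a-Garc\'{\i}a \cite{GG} found, in a semiclassical approximation, that with a hard edge the number variance stays bounded, however far into the bulk the interval reaches.

This raises a general question. Fix the potential, and vary the number of levels and any walls or charges that recede to infinity. How different can the resulting spectra be?

For $\beta=2$ there is an answer in terms of Hilbert spaces. By the ordering theorem of de Branges \cite{dB}, the spaces of entire functions that generalize the polynomials in $L^2(\mu)$ are nested, provided their ratios are of bounded type. Nested spaces give determinantal processes that can be coupled by inclusion \cite{Ly}, and under regularity assumptions such processes are conditionally log-gases \cite{Bu}. De Branges' theory underlies the most general known universality results for $\beta=2$ \cite{ELW,EKLY}.

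For other $\beta$ this Hilbert space is missing, and the results we know on infinite spectra concern special weights. The $\mathrm{Sine}_\beta$ process is a Gibbs state for the constant weight \cite{DHLM}. It is the only stationary one of finite energy \cite{As} (see also \cite{CL,BH}), and it is extremal \cite{AS}. For finite ensembles with a general weight, positive association compares levels of given rank \cite{BKM,LG}. When $m$ levels are added, this only shows that an interval loses at most $m$ of them.

We prove that it loses at most one, for every $\beta$ and every weight (Theorem~\ref{finite}). For the Gaussian weight this follows from the tridiagonal model \cite{DE} and the separation theorem of Stieltjes \cite[Theorem 3.3.3]{Sz}. Our main result, Theorem~\ref{main}, gives the same comparison between any two extremal Gibbs states, within the class of spectra of finite density defined below.

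The proof writes the counting function as the boundary value of a height model in a half-plane. We take this extension, and the lattice used for it, from work on the discrete Gaussian chain \cite{Ga,Sp}. Two copies are coupled by an exploration in the spirit of disagreement percolation \cite{BM} and of first passage sets on cable graphs \cite{Lu,ALS}. Comparing height models through the clusters of their difference goes back to \cite{Sh}, and the deterministic prototype of our argument is the total positivity of planar networks \cite{CIM}. What we add is a single coupling that obeys a maximum principle at every integer height at once, with an estimate that removes the influence of infinity.

The plan is the following. We first define the model and state the theorems. We then construct the coupling and carry it to infinite spectra. At the end we discuss limits of finite ensembles, the number variance and the hard edge.

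\section{Definition of the Model}

In this section we define the finite ensembles, the interlacing relation and the infinite spectra. A value $\beta>0$ is fixed throughout.

For a measure $\mu$ on $\R$, let $\PP_N[\mu]$ be the law of $N$ levels proportional to
\begin{equation}\label{gas}
\prod_{i<j}|x_i-x_j|^\beta\prod_{i=1}^N\mu(dx_i).
\end{equation}
We use this symbol only when the normalization is finite and positive. A potential corresponds to $\mu=e^{-V}dx$, and a hard edge to a measure that vanishes on a half-line. In terms of squared eigenvalues, the ensemble of \cite{GG} has $\beta=2$ and $V(x)=\gamma^{-1}\mathrm{arcsinh}^2\sqrt x$ on $x>0$.

Let $N_X(J)$ be the number of levels of a configuration $X$ in $J$. We write $X\prec X'$ if
\begin{equation}\label{inter}
N_X(J)\le N_{X'}(J)+1\qquad\text{for every bounded interval }J.
\end{equation}
The closed interval between any two levels of $X$ then contains a level of $X'$.

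\begin{theorem}\label{finite}
Let $\mu$ be a locally finite measure and $N\le N'$. Then $X\sim\PP_N[\mu]$ and $X'\sim\PP_{N'}[\mu]$ can be coupled so that $X\prec X'$ almost surely.
\end{theorem}

Call a locally finite subset $X$ of the support of $\mu$ \emph{regular} if the limits
\begin{equation}\label{reg}
\rho=\lim_{t\to\infty}\frac{N_X(0,t]}{t}=\lim_{t\to\infty}\frac{N_X(-t,0]}{t},
\qquad
\lim_{T\to\infty}\sum_{x\in X,\ 1<|x|\le T}\frac1x
\end{equation}
exist and are finite. Every configuration with $\sum(1+|x|)^{-1}<\infty$ is regular, with $\rho=0$. A regular configuration has a characteristic function
\[
P_X(z)=\lim_{T\to\infty}\prod_{x\in X,\ |x|\le T}(1-z/x),
\]
where a level at the origin contributes the factor $z$. Let $P_X^R$ be the same product over $|x|\ge R$.

A \emph{state} of $\mu$ is a law on regular configurations with the following property for every $R>0$. Given the levels outside $(-R,R)$ and the number $n$ of levels inside, the latter have the law
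\begin{equation}\label{dlr}
\PP_n\big[\,|P_X^R|^\beta\,1_{(-R,R)}\,\mu\,\big].
\end{equation}
These are the canonical Dobrushin--Lanford--Ruelle equations, regularized as in \cite{DHLM}. An extremal state is called \emph{pure}. We use two standard facts \cite{Dy}. Every state is a mixture of pure states. In a pure state, the conditional probability of any event given the data in (\ref{dlr}) converges almost surely to its probability as $R\to\infty$.

\begin{theorem}\label{main}
Let $\mu$ be a locally finite measure on $\R$, and let $\nu,\nu'$ be pure states of $\mu$. After exchanging them if necessary, $X\sim\nu$ and $X'\sim\nu'$ can be coupled so that $X\prec X'$ almost surely.
\end{theorem}

We work with the right-continuous, integer-valued function $H$ defined, up to an additive integer, by
\[
H(t)-H(s)=N_{X'}(s,t]-N_X(s,t].
\]
A function $f$ on an ordered set has the \emph{pattern} $(\epsilon_1,\dots,\epsilon_r)$ at height $k$ if $f-k$ takes these strict signs at some increasing sequence of points. Patterns are always alternating, and $k$ is always an integer. We call $(+,-,+)$ a \emph{dip} and $(-,+,-)$ a \emph{peak}. Relation (\ref{inter}) says that $H$ has no pattern $(+,-)$.

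We also need Holley's inequality in the following form \cite{KR}. If two probability densities with respect to a product measure satisfy
\[
f_1(x\vee y)f_2(x\wedge y)\ge f_1(x)f_2(y),
\]
then every increasing function has at least as large a mean under $f_1$ as under $f_2$.

\section{Construction of the coupling}

In this section we compare two finite ensembles on an interval $(a,b)$ whose weights differ by the field of charges placed outside it.

Let $\Gamma=\R\setminus(a,b)$, ordered by going from $b$ to $+\infty$ and then from $-\infty$ to $a$. Let $h:\Gamma\to\R$ be piecewise continuous and bounded above, with $h(a),h(b)\in\Z$ and $\int_\Gamma|h(s)|(1+s^2)^{-1}ds<\infty$. Define $U$ on $(a,b)$, up to a constant, by
\begin{equation}\label{U}
U'(t)=\int_{-\infty}^a\frac{h(a)-h(s)}{(s-t)^2}\,ds+\int_b^\infty\frac{h(b)-h(s)}{(s-t)^2}\,ds .
\end{equation}
A jump of $h$ of size $q$ at $p$ contributes $q\log|t-p|$ to $U$. The \emph{depth} of $h$ is
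\[
d(s)=\min\Big(\sup_{s'\le s}h(s'),\ \sup_{s'\ge s}h(s')\Big)-h(s)\ \ge0,
\]
where the inequalities refer to the order of $\Gamma$.

\begin{theorem}\label{sturm}
Let $\lambda$ be a locally finite measure on $(a,b)$ and $n'-n=h(b)-h(a)$. There is a coupling of $X\sim\PP_n[\lambda]$ and $X'\sim\PP_{n'}[e^{\beta U}\lambda]$ with the following properties, where $H$ is normalized by $H(a)=h(a)$.
\begin{enumerate}
\item[(i)] Almost surely, whenever $H$ has a pattern at height $k$ on $(a,b)$, the function $h$ has the reversed pattern at height $k$ on $\Gamma$.
\item[(ii)] If $x<y<z$ lie in $(a,b)$ and are not atoms of $\lambda$, then for every $L\ge0$
\begin{multline*}
\PP\big(H(y)\le\min(H(x),H(z))-2,\ N_X(x,z]\le L\big)\\
\le\beta L^2\int_x^z\!\int_\Gamma\frac{d(s)}{(s-t)^2}\,ds\,dt .
\end{multline*}
\end{enumerate}
\end{theorem}

\subsection*{Reduction to a planar model}

Both conclusions pass to weak limits of couplings. Indeed, the occurrence of a pattern is an open condition, and the event in (ii) has a boundary of probability zero. We may therefore approximate the data.

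We restrict $\lambda$ to a compact subinterval and replace it by a measure with finitely many atoms. We then sample $h$ at finitely many successive points of $\Gamma$, including $b$ and $a$, and replace it by a step function with these values which is constant near the point at infinity. This creates no pattern and does not increase the depth at the sample points. It can be done so that the sampled $h$ and $d$ converge in $L^1(ds/(1+s^2))$.

The atoms, the jumps of $h$ and the points $a,b$ cut the circle $\R\cup\{\infty\}$ into \emph{cells}. A cell between two atoms is \emph{free}, and the others are \emph{fixed}. The two fixed cells inside $(a,b)$ receive the values $h(b)$ and $h(a)$, and depth zero. They are the first and the last of the fixed cells in the order of $\Gamma$.

Give each cell $u$ a height $\Phi_u$, and let $q_p$ be the jump of $\Phi$ at the cut point $p$. There are constants $\kappa_p$ such that
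\begin{equation}\label{quad}
\sum_{p<p'}q_pq_{p'}\log|p-p'|=-\frac12\sum_{\{u,v\}}J_{uv}(\Phi_u-\Phi_v)^2+\sum_p\kappa_pq_p^2 ,
\end{equation}
where the first sum on the right runs over non-adjacent cells and
\[
J_{uv}=\int_u\int_v\frac{ds\,dt}{(s-t)^2}.
\]
To see this, note that both sides are quadratic forms in $\Phi$ that are unchanged by adding a constant. Such a form is determined by its off-diagonal coefficients. For non-adjacent cells these agree, since $J_{uv}$ is the logarithm of the cross ratio of the four end points. For adjacent cells they determine the $\kappa_p$.

In the first system we give height $n$ to the cell ending at $b$ and height $0$ to the other fixed cells. In the second we add $h$ to these heights. In both, the jumps at the atoms are occupation numbers, $q_p\in\{0,1\}$. By (\ref{quad}), the two ensembles of the theorem have the same weight
\begin{equation}\label{weight}
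\exp\Big(-\frac\beta2\sum_{\{u,v\}}J_{uv}(\Phi_u-\Phi_v)^2\Big)\prod_{\text{atoms }p}\alpha_p^{\,q_p},
\end{equation}
with suitable activities $\alpha_p>0$. They differ only in their fixed heights. Since $q_p^2=q_p$, an extra term $(\Phi_u-\Phi_v)^2$ between adjacent cells is either constant or can be absorbed in the activities.

Next we make (\ref{weight}) local. Take the vertices $(i,j)\in\Z^2$ with $i+j$ even, $|i|\le T$ and $0\le j\le T$, and join diagonal neighbours. For a small mesh $\eta$, merge $(2i,0)$ into a single vertex for the cell containing $\eta i$. Merge the other three sides of the box into the vertex of the unbounded cell. The result is a network in a disc, with the cells on its boundary in their cyclic order.

Give each edge the weight $\exp(-\pi\beta(\nabla\Phi)^2/2)$ and integrate out the interior heights. This leaves $\exp(-\frac12\sum c_{uv}(\Phi_u-\Phi_v)^2)$, with
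\begin{equation}\label{paths}
c_{uv}=\pi\beta\sum_\omega4^{-|\omega|}.
\end{equation}
Here $\omega$ runs over walks from $u$ to $v$ through the interior, and $|\omega|$ counts visits to interior vertices.

As $T\to\infty$, walks to the three distant sides have vanishing total weight. The sum of $4^{-|\omega|}$ over walks from $(0,0)$ to $(2i,0)$ tends to twice the probability that the diagonal random walk first returns to the axis at $(2i,0)$. The return position has characteristic function $1-|\sin\theta|$, so this limit is $1/(\pi(i^2-\frac14))$ for $i\ne0$. Hence $c_{uv}\to\beta J_{uv}$ for non-adjacent cells, as $T\to\infty$ and then $\eta\to0$.

Finally, replace every edge by a path of $\ell$ steps, along each of which $\Phi$ changes by $\pm1/(2m)$ with equal weights. Here $\ell$ is even and $\ell/(4m^2)\to1/(\pi\beta)$ as $m\to\infty$. Round $h$ down to a multiple of $1/m$; this creates no pattern. By the local limit theorem, the law of the heights of the cells converges to that of the Gaussian network. Across each atom we add a boundary edge, which carries the constraint $q_p\in\{0,1\}$ and the factor $\alpha_p^{q_p}$.

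It suffices to treat this finite planar model, with an error that vanishes as $m\to\infty$. Let $\Phi,\Phi'$ be its two copies and $D=\Phi'-\Phi$. Then $D=H$ on the cells in $(a,b)$ and $D=h$ on the fixed cells.

Along a step, $D$ moves by at most one unit of the lattice $\frac1m\Z$. Along a boundary edge it moves by at most one unit of $\Z$. Therefore \emph{$D$ never jumps over an integer}. In particular, replacing $\Phi$ and $\Phi'-k$ by their maximum and minimum only permutes the two increments on each edge, and preserves the product of the weights. Holley's inequality gives the following comparison. If $D\le k$ on the boundary of a set of non-fixed vertices, the conditional law of $\Phi'-k$ on that set lies below that of $\Phi$. The same holds with both inequalities reversed.

\subsection*{The exploration}

At the start only the fixed cells are revealed. Among the revealed vertices that have an unrevealed neighbour, choose one where $D$ is largest, and reveal such a neighbour. Its height in each copy is drawn from the conditional law given the revealed heights of that copy. The two heights are taken to be the same quantile of their laws. Repeat until all vertices are revealed.

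By backward induction on the steps, at any stopping time each copy has the law of the model conditioned on its own revealed heights. So this is a coupling.

Let $\tau_k$ be the first time at which no revealed vertex with $D>k$ has an unrevealed neighbour. Every non-fixed vertex revealed by then was reached from a vertex with $D>k$, and so has $D\ge k$. Let $\C$ be a connected component of the set still unrevealed at time $\tau_k$. On its boundary $D\le k$, and $D=k$ except possibly at fixed cells.

Applying the comparison at each later step shows that $D\le k$ throughout $\C$. It also shows that $D=k$ throughout $\C$, unless some fixed cell on its boundary has $D<k$. We conclude that, for all integers $k$ simultaneously:
\begin{enumerate}
\item[(A)] a vertex with $D>k$ is revealed by time $\tau_k$, and is joined to a fixed cell by a path on which $D>k$;
\item[(B)] a vertex with $D<k$ is joined to a fixed cell with $D<k$ by a path on which $D\le k$.
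\end{enumerate}

\begin{proof}[Proof of (i)]
Suppose that $H-k$ alternates in sign at $t_1<\dots<t_r$. By (A) and (B), the cell of $t_j$ is joined to a fixed cell $s_j$ where $h-k$ has the same sign. The paths for $j$ and $j+1$ have no common vertex, so their end points cannot alternate on the boundary of the disc. Hence $s_{j+1}$ precedes $s_j$ on $\Gamma$.
\end{proof}

\begin{proof}[Proof of (ii)]
Put $k=\min(H(x),H(z))-1$. By (A), $\tau_k$ is a stopping time, and $N_X(x,z]$ is known at that time. We condition on the history up to $\tau_k$ and assume $N_X(x,z]\le L$.

If the cell of $y$ is revealed, then $H(y)\ge k$. Otherwise it belongs to an unrevealed component $\C$, and $H(y)\le k$. The paths given by (A) from the cells of $x$ and $z$ avoid $\C$ and its boundary. By planarity, the free cells of $\C$ lie in $(x,z)$, and any fixed cell $v$ on its boundary lies on $\Gamma$ between the ends of these two paths. Thus
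\[
0\le k-h_v\le d_v .
\]
On $\C$, the laws of $\Phi$ and $\Phi'-k$ differ only in that the boundary values at these fixed cells are lowered by $k-h_v$.

We claim that, for the heights of the free cells $u\in\C$, the ratio of the second law to the first is proportional to
\begin{equation}\label{tilt}
(1+o(1))\exp\Big(-\sum_ub_u\Phi_u\Big),\qquad 0\le b_u\le\sum_{v\text{ fixed}}c_{uv}d_v .
\end{equation}
The error tends to zero as $m\to\infty$, uniformly over histories whose revealed heights are bounded by a given $K$. It is enough to check this along a subsequence of an arbitrary sequence of such histories.

The edges of the Gaussian network that meet $\C$ are of two kinds. An \emph{intact} edge joins a vertex of $\C$ to another one or to a fixed cell, and its weight converges to the Gaussian weight. A \emph{stub} runs from a vertex of $\C$ to a revealed non-fixed vertex, where $D=k$. It contributes the same binomial one-site factor to both laws.

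At a free cell the stub factors cancel in the ratio. At an interior vertex, their normalized product converges along a subsequence to a Gaussian law, or to a point mass if some stub has $o(m^2)$ steps. For the last case, note that the logarithm of a binomial factor with $\ell'$ steps has second differences at most $-4/(\ell'+2)$.

The limit is thus a Gaussian network, possibly with pinned vertices. In it the ratio is exactly exponential, with $b_u=\sum_vc'_{uv}(k-h_v)$, where $c'_{uv}$ is a sum over walks along intact edges. A stub conducts at least as well as the edge it came from, so each interior vertex contributes a factor of at most $1/4$ to a walk. Comparison with (\ref{paths}) gives $0\le c'_{uv}\le c_{uv}$, which proves (\ref{tilt}).

Each $\Phi_u$ in (\ref{tilt}) ranges over an interval of length at most $L$, so all covariances are at most $L^2$. Switching on the exponential factor gradually, we obtain for the conditional law
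\[
\PP(H(y)\le k-1)\le\E[k-H(y)]\le L^2\sum_{u\subset(x,z)}\ \sum_{v\text{ fixed}}c_{uv}d_v+o(1).
\]
The largest absolute height in the model is tight as $m\to\infty$, so we may then let $K\to\infty$. A fixed cell with $d_v>0$ is not adjacent to any free cell. Hence $c_{uv}\to\beta J_{uv}$ in the sum, and (ii) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{finite}]
By approximation we may assume that $\mu$ is carried by $(a,b)$. Take $h=0$ on $(-\infty,a]$ and $h=N'-N$ on $[b,\infty)$. Then $U$ is constant and $h$ has no pattern $(-,+)$ on $\Gamma$. By (i), $H$ has no pattern $(+,-)$.
\end{proof}

\section{Comparison of infinite spectra}

In this section we prove Theorem~\ref{main}. We first remove the dips of $H$ and then its peaks, and at the end we fix the direction of the comparison. Two preliminary facts are needed.

The first concerns a regular configuration $X$. Let $e(t)=o(|t|)$ be its counting function minus $\rho t$. Integration by parts in (\ref{reg}) shows that
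\begin{equation}\label{pv}
\int_{1<|t|<T}\frac{e(t)}{t^2}\,dt\quad\text{converges as }T\to\infty .
\end{equation}
In the upper half-plane, $-\pi^{-1}\arg P_X$ has the counting function as its boundary value. Taking the limit of the partial products gives
\begin{equation}\label{arg}
-\frac1\pi\arg P_X(z)=\rho\Re z+\lim_{T\to\infty}\frac1\pi\int_{-T}^T\frac{e(t)\Im z}{|t-z|^2}\,dt=\rho\Re z+o(|z|),
\end{equation}
uniformly in the direction of $z$. Indeed, the range $|t|\le2|z|$ contributes $o(|z|)$. On the remaining range the kernel is $\Im z/t^2+O(|z|^2/|t|^3)$, and (\ref{pv}) applies.

The second is a bound on fluctuations. For $\beta=2$, bounds of this kind follow from the Christoffel--Darboux formula \cite{BD}.

\begin{lemma}\label{conc}
Let $X\sim\PP_n[\lambda]$ and write its levels as $x_i=t\tan(\theta_i/2)$, with $t>0$. Let $\Psi=\sum\psi(\theta_i)$, where $\psi$ is $2\pi$-periodic and $|\psi'|\le1$. Then $\PP(|\Psi-\E\Psi|>r)\le Ce^{-cr}$, with $C,c>0$ depending only on $\beta$.
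\end{lemma}

\begin{proof}
The angles form a $\beta$-ensemble on the circle. Lift them to $\theta_1<\dots<\theta_n<\theta_1+2\pi$ and multiply the density by $e^{-\beta\Theta^2/8}$, where $\Theta=\sum\theta_i$. Call the resulting probability law $Q_0$, and let $Q_s$ be its tilt by $e^{s\Psi}$. The mixed second derivatives of the logarithm of the density are
\[
\frac{\beta}{4\sin^2((\theta_i-\theta_j)/2)}-\frac\beta4\ \ge0,
\]
so Holley's inequality compares any two tilts whose ratio is increasing.

The map $S\theta=(\theta_2,\dots,\theta_n,\theta_1+2\pi)$ preserves $\Psi$ and adds $2\pi$ to $\Theta$. The images of $Q_0$ under $S^{\pm1}$ are its tilts by $e^{\pm\pi\beta\Theta/2}$. For $|s|\le\pi\beta/2$, the law $Q_s$ therefore lies between these two images. Applying this to the increasing functions $\Theta\pm\Psi$ gives $|Q_s\Psi-Q_0\Psi|\le2\pi$. Integration in $s$ yields
\[
Q_0\,e^{s(\Psi-Q_0\Psi)}\le e^{2\pi|s|}.
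\]
The projection of $Q_0$ has density proportional to $\sum_je^{-\beta(\Theta+2\pi j)^2/8}$ with respect to the original ensemble. This is bounded above and below in terms of $\beta$, and the lemma follows.
\end{proof}

Put $\Psi_t(X)=\sum_{x\in X}t^2/(t^2+x^2)$, which corresponds to $\psi=\cos^2(\theta/2)$. By the lemma, the values of $\Psi_t$ for two conditionally independent samples of (\ref{dlr}) differ by an amount that is tight, uniformly in $R$ and $t$. In a pure state the two samples become independent as $R\to\infty$. Hence, \emph{in a pure state, $\Psi_t$ minus its median is tight uniformly in $t$.}

Below, $R\to\infty$ through values for which $\pm R$ are not atoms of $\mu$, and limits of couplings are taken along subsequences. We use (ii) only for $x,y,z$ in a countable dense set of non-atoms. By right-continuity, these triples detect every dip. The couplings of Theorem~\ref{sturm} can then be selected measurably in the data.

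\subsection*{Step 1: no dips}

Let $X\sim\nu$ and $X'\sim\nu'$ be independent, with densities $\rho,\rho'$. The difference of their counting functions need not satisfy the hypotheses on $h$, so we first change the variable.

Write the levels of $X$ in $(-R,R)$ as $Ru_1,\dots,Ru_n$. Let $\zeta_1,\zeta_2,\dots$ be independent standard normal variables, and set
\[
g_j=\zeta_j+\sqrt{\beta/j}\,\sum_iu_i^j,\qquad W(u)=\sum_{j\ge1}\sqrt{\beta/j}\;g_ju^j\quad(|u|<1).
\]
By the Cameron--Martin formula, conditioning on $g$ multiplies the density (\ref{dlr}) by
\[
\prod_ie^{W(u_i)}\prod_{i,j}(1-u_iu_j)^{\beta/2}.
\]
For $\xi=2u/(1+u^2)$ we have
\begin{equation}\label{jouk}
\xi-\xi_i=\frac{2(u-u_i)(1-uu_i)}{(1+u^2)(1+u_i^2)} .
\end{equation}
So, given $g$, $n$ and the outer levels, the points $\xi_i\in(-1,1)$ have a law $\PP_n[\lambda]$. The measure $\lambda$ is the image of
\[
(1+u^2)^{\beta(n-1)}(1-u^2)^{\beta/2}e^{W(u)}|P_X^R(Ru)|^\beta\,\mu(R\,du).
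\]

Do the same for $X'$, \emph{with the same variables $\zeta_j$}. The part of $e^{W(u)}$ that does not come from $\zeta$ is $\prod_i(1-uu_i)^{-\beta}$. By (\ref{jouk}), the two measures are then related, up to a constant factor, by $\lambda'=|F|^\beta\lambda$, where
\[
F(\xi)=\frac{P_{X'}(Ru)}{P_X(Ru)}\cdot\frac{\prod_i(\xi-\xi_i)}{\prod_i(\xi-\xi_i')} .
\]

The map $u\mapsto\xi$ takes the upper half-disc conformally onto the upper half-plane. It sends $e^{i\theta}$, $0\le\theta\le\pi$, to $1/\cos\theta$, which runs through $\Gamma=\R\setminus(-1,1)$ in its order. Put
\[
h(1/\cos\theta)=-\frac1\pi\arg\frac{P_{X'}}{P_X}(Re^{i\theta}).
\]
This function is bounded and continuous, and $h(\pm1)=H(\pm R)$. Up to a constant, $-\pi^{-1}\arg F$ is the bounded harmonic function equal to $h-h(-1)$, $0$ and $h-h(1)$ on the three parts of the real line. By the Schwarz formula, $\log|F|$ is the function $U$ of (\ref{U}).

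We now draw new inner levels for both configurations from the coupling of Theorem~\ref{sturm}. Each configuration is redrawn from one of its own conditional laws, so the new pair is again a coupling of $\nu$ and $\nu'$.

By (\ref{arg}), $h$ differs by at most $\delta_R=o(R)$ from $(\rho'-\rho)R\cos\theta$, which is monotone on $\Gamma$. Hence $d\le2\delta_R$. A fixed interval $[x,z]$ is mapped to an interval near the origin of length at most $2(z-x)/R$. By (ii), for large $R$ the probability of a dip at $x<y<z$ is at most
\[
\nu\big(N_X(x,z]>L\big)+\E\min\big(1,\,16\beta L^2(z-x)\,\delta_R/R\big).
\]
Let $R\to\infty$ and then $L\to\infty$. We obtain a coupling of $\nu$ and $\nu'$ in which $H$ has no dip.

\subsection*{Step 2: no peaks}

We shall use the following operation twice. Take a coupling of $\nu$ and $\nu'$, normalize $H(0)=0$, and let $A$ be an event of positive probability on which $H$ is bounded above. On $A$ we have $\rho=\rho'$, and (\ref{pv}) gives
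\[
\int\frac{|H(s)|}{1+s^2}\,ds<\infty .
\]
Integration by parts shows that $\log|P_{X'}^R/P_X^R|$ is the function $U$ of (\ref{U}) for $h=H$ and $(a,b)=(-R,R)$.

Condition on $A$, redraw the levels in $(-R,R)$ by Theorem~\ref{sturm}, and let $R\to\infty$. The conditioned marginals are absolutely continuous with respect to the pure states $\nu$ and $\nu'$. Hence the redrawn marginals converge to $\nu$ and $\nu'$. We call the limiting coupling the \emph{renewal on $A$}.

Now take the coupling of Step 1. Suppose first that $H$ is almost surely unbounded above. If it is unbounded on the right, a pattern $(+,-)$ would extend to a dip. If it is unbounded on the left, the same is true of $(-,+)$. So almost surely
\begin{equation}\label{either}
X\prec X'\quad\text{or}\quad X'\prec X .
\end{equation}

Otherwise, let $A$ be the event that $H$ is bounded above. On $A$ it attains its maximum at some $t_0$. Having no dip, $H$ has no pattern $(-,+)$ to the right of $t_0$ and no pattern $(+,-)$ to the left. For $R>|t_0|$ it therefore has no peak in the order of $\Gamma$. By (i), the renewal on $A$ has no peak.

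Moreover $d\le H(t_0)-H$, so the integral in (ii) tends to zero as $R\to\infty$. As in Step 1, the renewal has no dip either.

This again implies (\ref{either}). Suppose that $H$ had the pattern $(+,-)$ at height $k$ and $(-,+)$ at height $k'$. Without dips or peaks, we would have $k\le H\le k'$ far to the left and $k'\le H\le k$ far to the right. Then $k=k'$, so $H-k$ would change sign twice, which is a dip or a peak.

\subsection*{Step 3: a fixed direction}

We now have a coupling that satisfies (\ref{either}). It remains to arrange that the same alternative always holds.

Suppose that $H$ is bounded with positive probability. A bounded $H$ satisfying (\ref{either}) takes at most two consecutive values near each end of the line. So there are integers $k,l$ and an event $A$ of positive probability on which
\[
H\in\{k,k+1\}\ \text{near }-\infty,\qquad H\in\{l,l+1\}\ \text{near }+\infty .
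\]
After exchanging the states, we may assume $l\ge k$. For large $R$, the function $h=H$ has no pattern $(-,+)$ on $\Gamma$, and its values lie in $[k,l+1]$. By (i), the renewal on $A$ satisfies
\begin{equation}\label{bounded}
-1\le N_{X'}(J)-N_X(J)\le l-k+1\qquad\text{for all bounded intervals }J .
\end{equation}

In the remaining case $H$ is almost surely unbounded. Then $H(s)-H(-s)$ tends to $+\infty$ if $X\prec X'$, and to $-\infty$ if $X'\prec X$. The same holds, as $t\to\infty$, for its average
\[
\Psi_t(X')-\Psi_t(X)=\int_0^\infty\big(H(s)-H(-s)\big)\frac{2t^2s}{(t^2+s^2)^2}\,ds .
\]
But the left side is tight about a deterministic number. So only one of the two limits can have positive probability. This completes the proof of Theorem~\ref{main}. \qed

\section{Discussion of results}

In this section we check that states are what finite ensembles converge to, and we draw consequences for the number variance and the hard edge. Let $G(X)=\sum_{x\in X}(x-i)^{-1}$.

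\begin{proposition}\label{limits}
Let $\mu_j\to\mu$ vaguely, where $\mu$ is nonzero and has no atoms, and suppose that $\sup_j\int(1+|x|)^{-p}d\mu_j<\infty$ for some $p\ge0$. Let $X_j\sim\PP_{N_j}[\mu_j]$. If $G(X_j)$ is tight, then the laws of $X_j$ are tight and each of their limits is a state of $\mu$.
\end{proposition}

\begin{proof}
For a finite set $Y$, put $Q_Y(z)=\prod_{x\in Y}(x-z)/(x-i)$. The inequality $|1+w|\le e^{\Re w+|w|^2/2}$ gives
\[
|Q_Y(z)|\le\exp\big(|G(Y)|\,(|z-i|+|z-i|^2)\big).
\]
So the $Q_Y$ with $Y$ in $\mathcal K=\{|G|\le K\}$ form a normal family, and $Q_Y(i)=1$.

By (\ref{gas}), there are measures $\Lambda_j$ such that for all $\phi\ge0$
\[
\E\sum_{x\in X_j}\phi(x,X_j\setminus\{x\})=\iint\phi(x,Y)\,|Q_Y(x)|^\beta\,\mu_j(dx)\,\Lambda_j(dY).
\]
Choose a bounded interval $J$ with $\mu(J)>0$. By compactness, $\int_J|Q_Y|^\beta d\mu_j\ge c>0$ on $\mathcal K$ for large $j$. Since $\Im G$ controls the number of levels in $J$, the choice $\phi=1_J(x)1_{\mathcal K}(Y)$ shows that $\Lambda_j(\mathcal K)$ is bounded.

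Next take $\phi=1_{\mathcal K}(Y)|Q_Y(x)|^{-\beta}(1+|x|)^{-p}$, and note that removing a level changes $G$ by at most one. By Markov's inequality, outside an event of arbitrarily small probability, $G(X_j)$ is bounded and
\[
|Q_{X_j}'(x)|\ge c\,(1+|x|)^{-1-p/\beta}\qquad\text{for all }x\in X_j .
\]
For an integer $q\ge3+p/\beta$, expand $1/((z-i)^qQ_{X_j}(z))$ in partial fractions. The absolute values of the residues at the levels have a bounded sum, and the coefficients at $i$ are bounded. Thus $|Q_{X_j}(z)|\ge c'|z-i|^{-q}$ for $\Im z\ge2$.

Any limit $Q$ obeys such a bound. It also satisfies $|Q(z)|\le|Q(z+2i)|$ for $\Im z\ge0$, and it is a constant multiple of a real entire function. It is therefore a ratio of bounded analytic functions in each half-plane. By Krein's theorem, $Q$ has exponential type and $\int\log^+|Q(x)|(1+x^2)^{-1}dx<\infty$. By the Cartwright--Levinson theorem, the zeros of such a function satisfy (\ref{reg}), and $Q$ is a constant times the symmetric product over them \cite[Lectures 16, 17]{Le}.

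So, for almost every $R$, the factor of $Q_{X_j}$ coming from levels outside $(-R,R)$ converges to a multiple of $P_X^R$, uniformly on $[-R,R]$. Equation (\ref{dlr}) holds for the finite ensembles and passes to the limit. It shows in particular that the limiting levels are distinct, and by consistency it holds for all $R$.
\end{proof}

Theorem~\ref{main} thus applies to the pure components of all such limits. Their weights may be changed at distances tending to infinity, for instance by walls, as long as the hypotheses of the proposition hold.

Let $\Sigma_\nu^2(J)$ be the variance of $N_X(J)$ under $\nu$.

\begin{corollary}\label{var}
Let $\nu,\nu'$ be pure states of $\mu$ whose counts have finite variances. Suppose that their mean numbers of levels in $(-s,s]$ differ by an amount bounded in $s$. Then they can be coupled so that $|N_X(J)-N_{X'}(J)|\le C$ for a constant $C$ and all bounded intervals $J$. In particular, $|\Sigma_\nu(J)-\Sigma_{\nu'}(J)|\le C$.
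\end{corollary}

\begin{proof}
In the coupling of Theorem~\ref{main}, $H(s)-H(-s)\ge-1$ has bounded mean. By Fatou's lemma it does not tend to infinity, so $H$ is bounded. Step 3 then gives (\ref{bounded}).
\end{proof}

So, once the weight and the mean counts are given, no choice of pure state turns a bounded number variance into a linear one.

For a fixed weight with finite moments, Theorem~\ref{finite} gives more. For each bounded interval $J$, the mean of $N_X(J)$ under $\PP_N[\mu]$ either tends to infinity, or its upper and lower limits differ by at most one. If $\nu$ and $\nu'$ are limits of $\PP_N[\mu]$ along two subsequences, then (\ref{inter}) holds in each direction for some coupling. The quantiles of $N_X(J)$ then differ by at most one, and so do $\Sigma_\nu(J)$ and $\Sigma_{\nu'}(J)$ when they are finite. Saturation and linear growth of the number variance are therefore properties of the potential, independent of the subsequence.

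Theorem~\ref{sturm} also describes the effect of inserting a hard edge. Let $X\sim\PP_N[\mu]$ and $X'\sim\PP_N[1_{(0,\infty)}\mu]$; by approximation, take $\mu$ with bounded support. Condition on the levels of $X$ in $(-\infty,0]$. Take $a=0$, with $h(s)=-N_X(-\infty,s]$ on the left and $h=0$ on the right. This $h$ is nonincreasing on $\Gamma$. Hence there is a coupling in which the hard edge lowers the count of no interval in $(0,\infty)$ by more than one.

The extra level in (\ref{inter}) cannot be dropped for any $\beta>2$. Let $\mu$ have equal atoms at $-1,0,1$. The origin is occupied with probability $1/3$ when $N=1$, and with probability $1/(1+2^{\beta-1})<1/3$ when $N=2$. The coupling by inclusion that exists for $\beta=2$ is then impossible.

\section{Conclusions}

We have compared log-gases with the same arbitrary weight, at every $\beta>0$. Finite ensembles of different sizes can be made to interlace, and so can any two pure states on regular configurations. For such spectra a change at infinity, such as a receding wall or a different number of levels, moves all interval counts in one direction, up to a single level. This holds with or without a hard edge, and without translation invariance.

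We have not computed the number variance of any particular weakly confined ensemble, nor shown that a pure state is determined by its mean density. Spectra of infinite density, such as those at a soft edge, fall outside the class (\ref{reg}).

\begin{thebibliography}{99}
\small
\bibitem{MCIN} K.A. Muttalib, Y. Chen, M.E.H. Ismail and V.N. Nicopoulos, Phys. Rev. Lett. 71 (1993) 471.
\bibitem{KM} V.E. Kravtsov and K.A. Muttalib, Phys. Rev. Lett. 79 (1997) 1913.
\bibitem{CK} C.M. Canali and V.E. Kravtsov, Phys. Rev. E 51 (1995) R5185.
\bibitem{GG} A.M. Garc\'{\i}a-Garc\'{\i}a, \emph{Spectral properties of a generalized chGUE}, preprint SUNY-NTG-01/02 (2001).
\bibitem{dB} L. de Branges, \emph{Hilbert Spaces of Entire Functions}, Prentice-Hall, 1968, Theorem 35.
\bibitem{Ly} R. Lyons, Publ. Math. IH\'ES 98 (2003) 167; A. Goldman, Ann. Appl. Probab. 20 (2010) 90.
\bibitem{Bu} A.I. Bufetov, \emph{Conditional measures of determinantal point processes}, arXiv:1605.01400.
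\bibitem{ELW} B. Eichinger, M. Luki\'c and H. Woracek, \emph{Necessary and sufficient conditions for universality limits}, arXiv:2409.18045.
\bibitem{EKLY} B. Eichinger, A. Kheifets, M. Luki\'c and P. Yuditskii, \emph{New universality classes associated to fractals}, arXiv:2607.28379.
\bibitem{DHLM} D. Dereudre, A. Hardy, T. Lebl\'e and M. Ma\"{\i}da, \emph{DLR equations and rigidity for the Sine-beta process}, arXiv:1809.03989.
\bibitem{As} T. Assiotis, \emph{Uniqueness for DLR equations of $\mathrm{Sine}_\beta$}, arXiv:2609.06832.
\bibitem{CL} S. Chabredier and T. Lebl\'e, \emph{DLR variational principle for the one-dimensional log-gas and another proof of existence of Sine-beta}, arXiv:2611.19271.
\bibitem{BH} P. Bourgade and J. Huang, \emph{Loop equations characterize random matrix statistics}, arXiv:2607.07617.
\bibitem{AS} T. Assiotis and K. Suzuki, \emph{Sine beta is tail trivial}, arXiv:2610.10849.
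\bibitem{BKM} J. Baslingker, M. Krishnapur and M. Madiman, \emph{Log-concavity in one-dimensional Coulomb gases and related ensembles}, preprint.
\bibitem{LG} \emph{Large-gap asymptotics for $\beta$-ensembles}, arXiv:2612.43767, Section 2.3.
\bibitem{DE} I. Dumitriu and A. Edelman, J. Math. Phys. 43 (2002) 5830.
\bibitem{Sz} G. Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., AMS, 1975.
\bibitem{Ga} C. Garban, \emph{Invisibility of the integers for the discrete Gaussian chain via a Caffarelli--Silvestre extension of the discrete fractional Laplacian}, arXiv:2312.04536.
\bibitem{Sp} F. Spitzer, \emph{Principles of Random Walk}, 2nd ed., Springer, 1976.
\bibitem{BM} J. van den Berg and C. Maes, Ann. Probab. 22 (1994) 749.
\bibitem{Lu} T. Lupu, Ann. Probab. 44 (2016) 2117.
\bibitem{ALS} J. Aru, T. Lupu and A. Sep\'ulveda, Commun. Math. Phys. 375 (2020) 1885.
\bibitem{Sh} S. Sheffield, \emph{Random Surfaces}, Ast\'erisque 304 (2005).
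\bibitem{CIM} E.B. Curtis, D. Ingerman and J.A. Morrow, Linear Algebra Appl. 283 (1998) 115.
\bibitem{Dy} E.B. Dynkin, Ann. Probab. 6 (1978) 705.
\bibitem{KR} S. Karlin and Y. Rinott, J. Multivariate Anal. 10 (1980) 467.
\bibitem{BD} J. Breuer and M. Duits, \emph{The Nevai condition and a local law of large numbers for orthogonal polynomial ensembles}, arXiv:1301.2061.
\bibitem{Le} B.Ya. Levin, \emph{Lectures on Entire Functions}, AMS, 1996.
\end{thebibliography}

\end{document}
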